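# Convergence and Divergence of Spectral Galerkin Methods for Parameterized Matrix Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral Galerkin method for $A(s)x(s)=b(s)$ when $A(s)$ is nonsingular at each parameter value but need not be coercive. For one parameter with weight $h(s)(1-s)^\alpha(1+s)^\beta$ on $[-1,1]$, where $h$ is positive and analytic, we prove that the method converges for every such problem with analytic data if and only if $\alpha$ and $\beta$ are not both in $\frac12+\mathbb Z$. Thus it converges in the Legendre basis, but it can break down or diverge in the Chebyshev basis. In the convergent case, the inverse of the Galerkin matrix exists for large degrees and grows at most like a problem-dependent power of the degree. The geometric rate is therefore optimal even when the method is unstable. We prove the same power bound for Hermite and Laguerre weights when $A$ is a polynomial. With two parameters, we give an analytic right hand side and an open set of nonsingular $2\times2$ matrix polynomials for which the total degree Legendre approximations diverge geometrically.

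## 1. Introduction

We consider linear systems $A(s)x(s)=b(s)$ whose data vary with a parameter $s$. They are a basic model in uncertainty quantification, where the solution is commonly approximated by a Galerkin projection onto orthogonal polynomials in $s$ [3]. The convergence of this method is well understood for uniformly coercive problems [2, 4]. Many applications are not coercive, an example being the Helmholtz equation with an uncertain wavenumber [5]. Often one knows only that each $A(s)$ is invertible.

Constantine, Gleich, and Iaccarino [1] studied analytic problems under this assumption alone. They showed that the pseudospectral method evaluates $A$ at a truncated Jacobi matrix, whereas the Galerkin method truncates after evaluating $A$ at the infinite one. They asked whether the order matters, and concluded that the Galerkin system is always nonsingular and that the two methods converge at the same rate. Their argument for the Galerkin method [1, sections 3.5 and 5] uses classical theorems that require coercivity or a discrete inf-sup condition. Nonsingularity supplies neither.

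Later work has met the same difficulty. Galerkin projection can destroy the stability of a dynamical system [6, 7], and it can diverge for lognormal coefficients, which are neither bounded nor bounded away from zero [9]. The least-squares method of [8] avoids the issue by changing the test space. For block Toeplitz matrices, uniform stability of truncation is characterized by Wiener–Hopf factorizations [10, 11]. The relevant symbol here is $A(\cos t)$, and an invertible matrix symbol need not have the required factorization. The related theory of orthogonal polynomials covers complex scalar weights [12], positive definite matrix weights [13], and rational matrix weights with a suitable factorization [14]. We know of no convergence theorem that covers all nonsingular analytic $A(s)$.

We settle the question of [1] for weights of Jacobi type. Unless both Jacobi exponents are *half-integers*, by which we mean elements of $\frac12+\mathbb Z$, the Galerkin method attains the optimal geometric rate for every nonsingular analytic problem. It does so even when its inf-sup constant tends to zero. If both exponents are half-integers, the Galerkin equations for a symmetric $2\times2$ problem can be inconsistent at every large degree.

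The idea is to treat the number of terms $n$ as a complex variable. A finite determinant controls the Galerkin inverse and has an asymptotic expansion in $1/n$. If the whole expansion vanished, the truncated problem would be singular for all complex $n$. But there is a value, usually $n=0$, at which the Jacobi matrix decouples and truncation does no harm.

We describe the problem in section 2 and construct the continuation in section 3. Section 4 contains the classification of Jacobi weights and an error estimate for Hermite and Laguerre weights with polynomial $A$. In section 5 we show that the Legendre result fails for total degree spaces in two parameters, and in section 6 we work out examples. Table 1 collects the notation. Throughout, $C$ and $\delta$ are positive constants independent of $n$.

*Table 1. Notation. Vectors and polynomials are indexed from 0.*

| Notation | Meaning |
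|---|---|
| $\langle\cdot\rangle$ | integration against the weight $w$ |
| $\pi_k,\ p_k$ | orthonormal and monic orthogonal polynomials |
| $T_k,\ U_k$ | Chebyshev polynomials of the first and second kinds |
| $P_n$ | orthogonal projection onto polynomials of degree less than $n$ |
| $\mathbf J_n,\ \mathbf G_n$ | Jacobi and Galerkin matrices with $n$ terms |
| $\mathbf e_j,\ \mathbf e$ | the $j$th coordinate vector, and the last one in $\mathbb C^n$ |

## 2. Parameterized Matrix Equations

Let $w$ be a probability density on a closed interval $S$. Let $A(s)$ be a complex $N\times N$ matrix that is nonsingular for every $s\in S$, and let
$$A(s)x(s)=b(s),\qquad s\in S. \tag{2.1}$$
Norms of functions are $L^2_w$ norms. A function is *analytic* on $[-1,1]$ if it extends analytically to a complex neighborhood of that interval.

### 2.1. Spectral Galerkin

The monic orthogonal polynomials satisfy
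$$sp_k=p_{k+1}+d_kp_k+c_kp_{k-1}.$$
The symmetric tridiagonal matrix $\mathbf J_\infty$ has diagonal $d_0,d_1,\dots$ and off-diagonal $\sqrt{c_1},\sqrt{c_2},\dots$, and $\mathbf J_n$ is its leading $n\times n$ block. Cramer's rule gives
$$\mathbf e^T(z-\mathbf J_n)^{-1}\mathbf e=\frac{p_{n-1}(z)}{p_n(z)},\qquad \mathbf e^T(z-\mathbf J_n)^{-1}\mathbf e_0=\frac{\sqrt{c_1\cdots c_{n-1}}}{p_n(z)}. \tag{2.2}$$

The Galerkin approximation $x_{g,n}$ has degree less than $n$ and satisfies $P_n(Ax_{g,n}-b)=0$. The matrix of this system is $\mathbf G_n=[\langle\pi_i\pi_jA\rangle]_{i,j<n}$, which we identify with $P_nAP_n$. When it is invertible,
$$x-x_{g,n}=(I-\mathbf G_n^{-1}P_nA)(x-P_nx). \tag{2.3}$$

### 2.2. Jacobi Weights

For $\alpha,\beta>-1$, let $w_{\alpha,\beta}$ be the density proportional to $(1-s)^\alpha(1+s)^\beta$, and put $\sigma=\alpha+\beta$. For $k\ge2$ its recurrence coefficients are $d_k=d(k)$ and $c_k=c(k)$, where [15, Chapter IV]
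$$d(\nu)=\frac{\beta^2-\alpha^2}{(2\nu+\sigma)(2\nu+\sigma+2)},\qquad c(\nu)=\frac{4\nu(\nu+\alpha)(\nu+\beta)(\nu+\sigma)}{(2\nu+\sigma)^2\big((2\nu+\sigma)^2-1\big)}. \tag{2.4}$$
As $|\nu|\to\infty$,
$$d(\nu)=O(|\nu|^{-2}),\qquad c(\nu)=\tfrac14+O(|\nu|^{-2}). \tag{2.5}$$
We also need the explicit formula [15, section 4.22]
$$p_n(z)=(z-1)^n\sum_{k=0}^nf_k(n)\Big(\frac2{1-z}\Big)^k,\qquad f_k(\nu)=\frac{(-\nu)_k(-\nu-\alpha)_k}{k!\,(-2\nu-\sigma)_k}, \tag{2.6}$$
where $(a)_k=a(a+1)\cdots(a+k-1)$.

## 3. Truncation at a Complex Degree

In this section $w=w_{\alpha,\beta}$. We work under the following assumption, which includes every nonsingular analytic matrix.

**Assumption A.** The function $A$ is analytic on $[-1,1]$, with values in the bounded operators on a separable complex Hilbert space $\mathcal H$. For each $s\in[-1,1]$, the operator $A(s)$ is invertible and $A(s)-A(0)$ is compact.

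The inverse $B=A^{-1}$ is then analytic. For some $R>1$ we have Chebyshev series
$$A=\sum_k\mathbf A_kT_k,\qquad B=\sum_k\mathbf B_kT_k,\qquad \|\mathbf A_k\|+\|\mathbf B_k\|\le CR^{-k},$$
with $\mathbf A_k$ compact for $k\ge1$. Fix $R_0\in(1,R)$ and put $\theta=R_0/R$. Let $\Gamma$ be the ellipse with foci $\pm1$ whose semi-axes sum to $R_0$.

### 3.1. Two-Sided Jacobi Matrices

Let $\Sigma=\{\nu:2\nu+\sigma\in\mathbb Z\}$. For $\nu\in\mathbb C\setminus\Sigma$, define an operator on $\ell^2(\mathbb Z)$ by
$$\mathcal J(\nu)\mathbf e_j=\tfrac12\mathbf e_{j+1}+d(\nu+j)\mathbf e_j+2c(\nu+j)\mathbf e_{j-1}. \tag{3.1}$$
This is the rule for multiplying $2^kp_k$ by $s$, with $k$ replaced by $\nu+j$. Such matrices are familiar from the theory of associated polynomials [16].

The entries are analytic and locally uniformly bounded in $\nu$, so $\mathcal J(\nu)$ is analytic in norm. We write $\mathcal J(\infty)$ for the operator with $d=0$ and $c=\frac14$. It is self-adjoint with spectrum $[-1,1]$.

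**Lemma 3.1.** *For every $\nu\in\mathbb C\setminus\Sigma$, the spectrum of $\mathcal J(\nu)$ lies in $[-1,1]$.*

*Proof.* Write $\mathcal J=\mathcal J(\nu)$. The Jacobi differential operator
$$\mathcal Ly=(s^2-1)y''+\big((\sigma+2)s+\alpha-\beta\big)y'$$
satisfies $\mathcal Lp_k=k(k+\sigma+1)p_k$ and the well-known commutator relation $[[\mathcal L,s],s]=2(s^2-1)$. Let $L$ be the diagonal matrix with entries $(\nu+j)(\nu+j+\sigma+1)$, and put $W=[L,\mathcal J]$. Then, entry by entry,
$$W\mathcal J-\mathcal JW=2(\mathcal J^2-I). \tag{3.2}$$
Indeed, each entry of (3.2) is an identity between rational functions of $\nu$ that holds at all large integers.

By (2.5), $\mathcal J-\mathcal J(\infty)$ is compact. Since $\mathbb C\setminus[-1,1]$ is connected, a spectral point $z\notin[-1,1]$ is an isolated eigenvalue with a Riesz projection $\Pi$ of finite rank $m\ge1$.

The inverse of a bounded, invertible band matrix has entries that decay geometrically away from the diagonal. The constants depend only on the bandwidth and on the norms of the matrix and its inverse [17]. Integrating the resolvent around $z$ shows that every row and column of $\Pi$ decays geometrically. Hence there are matrices $U,V$, each with $m$ geometrically decaying columns, such that
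$$V^TU=I,\qquad \mathcal JU=U\Lambda,\qquad V^T\mathcal J=\Lambda V^T,$$
where $z$ is the only eigenvalue of $\Lambda$. The matrix $W$ is tridiagonal with entries $O(1+|j|)$, so we may multiply (3.2) by $V^T$ and $U$. This gives
$$[V^TWU,\Lambda]=2(\Lambda^2-I).$$
Taking traces yields $0=2m(z^2-1)$, a contradiction. ∎

### 3.2. The Truncation Defect

Call a family of tridiagonal operators on $\ell^2(\mathbb Z)$ *admissible* if $\|T_k(\mathcal J)\|\le CR_0^k$ for all $k$ and all members $\mathcal J$. By Cauchy's formula, this holds when the spectra lie inside $\Gamma$ and the resolvents are uniformly bounded on $\Gamma$. We use three admissible families.

1. The tridiagonal operators in a sufficiently small ball about $\mathcal J(\infty)$.
2. The operators $\mathcal J(\nu)$ with $\nu$ in a compact subset of $\mathbb C\setminus\Sigma$. These are admissible by Lemma 3.1.
3. The operators $\mathcal J^{(n)}$, $n\ge1$, that represent multiplication by $s$ when $2^kp_k$ is identified with $\mathbf e_{k-n}$. We extend them by zero on the coordinates $j<-n$.

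For the third family, $\|2^kp_k\|^2=\prod_{j=1}^k4c_j$ has a positive finite limit by (2.5). The identification therefore distorts norms by a bounded factor, and $\|T_k(\mathcal J^{(n)})\|\le C$.

Let $P$ project onto the coordinates $j<0$, and let $Q=I-P$. We define the *truncation defect*
$$K(\mathcal J)=\sum_{k,l\ge1}\big(Q\,T_k(\mathcal J)\,P\,T_l(\mathcal J)\,Q\big)\otimes\mathbf B_k\mathbf A_l, \tag{3.3}$$
which acts on $\ell^2(\mathbb N_0;\mathcal H)$. Let $K_M(\mathcal J)$ be the sum over $k,l\le M$. On an admissible family,
$$\|K(\mathcal J)-K_M(\mathcal J)\|\le C\theta^M, \tag{3.4}$$
and so $K$ is norm continuous there.

An entry of $\mathcal J^k$ is a sum over paths of length $k$ in $\mathbb Z$. A path of length at most $M$ that crosses between $-1$ and $0$ stays in $[-M,M-1]$. Thus $K_M(\mathcal J)$ is supported in its leading $M\times M$ blocks, and it is a polynomial in the entries $\mathcal J_{ij}$ with $|i|,|j|\le M$. Since the $\mathbf A_l$ in (3.3) are compact, so is $K(\mathcal J)$.

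We abbreviate $K(\nu)=K(\mathcal J(\nu))$ and $K_M(\nu)=K_M(\mathcal J(\nu))$. The first is analytic on $\mathbb C\setminus\Sigma$, and the second is a rational function of $\nu$.

The next lemma connects the defect to the Galerkin system. It is the analogue of a standard identity for Toeplitz and Hankel operators [11].

**Lemma 3.2.** *If $I-K(\mathcal J^{(n)})$ is invertible, then so is $\mathbf G_n$, and*
$$\|\mathbf G_n^{-1}\|\le C\big(1+\|(I-K(\mathcal J^{(n)}))^{-1}\|\big).$$

*Proof.* Put $X=P_nA(I-P_n)$ and $Y=(I-P_n)BP_n$. Under the identification above, $K(\mathcal J^{(n)})=YX$. Since $AB=I$, we have $\mathbf G_nP_nBP_n=I-XY$ on the range of $P_n$. The identity
$$(I-XY)^{-1}=I+X(I-YX)^{-1}Y \tag{3.5}$$
gives a right inverse of $\mathbf G_n$ with the stated bound. The operator $\mathbf G_n$ is a compact perturbation of $I\otimes A(0)$. It has index zero, so the right inverse is an inverse. ∎

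### 3.3. A Degree at Which the Defect Vanishes

The arithmetic of the exponents enters the convergence proof only here.

**Proposition 3.3.** *If $\alpha$ and $\beta$ are not both half-integers, then $I-K(\nu)$ is invertible outside a discrete subset of $\mathbb C\setminus\Sigma$.*

*Proof.* The analytic Fredholm theorem [18, Theorem VI.14] states that, for an analytic compact-valued function $K$ on a connected open set, $I-K$ is invertible either nowhere or outside a discrete subset. So one point of invertibility suffices.

If $\alpha+\beta\notin\mathbb Z$, take $\nu_0=0$. If $\alpha-\beta\notin\mathbb Z$, take $\nu_0=-\alpha$. In either case $\nu_0\notin\Sigma$ and $c(\nu_0)=0$. The range of $Q$ is then invariant under $\mathcal J(\nu_0)$, and $K(\nu_0)=0$.

In the remaining case, $\alpha$ and $\beta$ are nonnegative integers, and some entries of $\mathcal J=\mathcal J(\nu)$ may have poles at $\nu=0$. We claim that nevertheless
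$$K_M(\nu)\to0\quad\text{as }\nu\to0,\ \text{for each }M. \tag{3.6}$$
Insert $P+Q$ between all the factors of $Q\mathcal J^kP\mathcal J^lQ$. The result is a finite sum of products of $Q\mathcal JQ$ and the rank-one matrices
$$Q\mathcal JP\,(P\mathcal JP)^m\,P\mathcal JQ=\mu_m(\nu)\,\mathbf e_0\mathbf e_0^T.$$
Every product contains at least one rank-one factor. By (2.4), $Q\mathcal JQ$ stays bounded as $\nu\to0$; note that $d\equiv0$ if $\sigma=0$. It is therefore enough to show that each rational function $\mu_m(\nu)$ tends to zero.

At large integers, $\mu_m(n)=c_n\mathbf e^T\mathbf J_n^m\mathbf e$. By (2.2), this is the coefficient of $z^{-m-1}$ in the expansion at infinity of
$$c_n\frac{p_{n-1}(z)}{p_n(z)}=z-d_n-\frac{p_{n+1}(z)}{p_n(z)}.$$
Let $\Phi_\nu=\sum_{k\ge0}f_k(\nu)(2/(1-z))^k$, regarded as a formal series in $1/z$. By (2.6) and rationality in $\nu$, the function $\mu_m(\nu)$ is the coefficient of $z^{-m-1}$ in
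$$-(z-1)\,\Phi_{\nu+1}/\Phi_\nu. \tag{3.7}$$

Let $i\in\{0,1\}$ and $k>i$. At $\nu=i$ the factor $(-\nu)_k$ of $f_k$ vanishes. The denominator has at most a simple zero there, and only if $k>2i+\sigma$. In that event $k>i+\alpha$, and since $\alpha$ is an integer, $(-\nu-\alpha)_k$ vanishes too. Hence $f_k(\nu)\to0$ as $\nu\to i$.

Also, $f_1$ is regular at $1$. So as $\nu\to0$, the series (3.7) tends coefficientwise to a polynomial of degree one in $z$. This proves (3.6).

Each $K_M$ is now analytic in $|\nu|\le\frac14$ and vanishes at $0$. By (3.4) the sequence converges uniformly on the boundary circle, and by the maximum principle it does so in the disk. Thus $K(\nu)\to0$ as $\nu\to0$, and $I-K(\nu)$ is invertible for small $\nu\ne0$. ∎

## 4. Error Estimates

### 4.1. Jacobi Weights

To carry Proposition 3.3 to the large integers, we use a variant of the argument behind Watson's uniqueness theorem for asymptotic series [19, Chapter VIII].

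**Lemma 4.1.** *Let $0<\theta<1$. For integers $M\ge M_0\ge1$, let $g_M$ be a bounded analytic function on $|\nu|\ge2M$. Suppose that $|g_M-g_{M-1}|\le C\theta^M$ there when $M>M_0$. Put $\hat g(\nu)=g_{\lfloor|\nu|/4\rfloor}(\nu)$. Then, as $|\nu|\to\infty$, either*

(a) *$\hat g(\nu)=\gamma\nu^{-p}\big(1+O(|\nu|^{-1})\big)$ for some $\gamma\ne0$ and some integer $p\ge0$, or*

(b) *$\hat g(\nu)=O(e^{-\delta|\nu|})$ for some $\delta>0$.*

*Proof.* Put $u_{M_0}=g_{M_0}$, and $u_M=g_M-g_{M-1}$ for $M>M_0$. Expand $u_M=\sum_{k\ge0}u_{Mk}\nu^{-k}$. Cauchy's estimate gives $|u_{Mk}|\le C\theta^M(2M)^k$, so $\gamma_k=\sum_Mu_{Mk}$ converges.

Let $q\ge1$. When $4M\le|\nu|$, the terms of $u_M$ with $k\ge q$ have total modulus at most $2C\theta^M(4M/|\nu|)^q$. When $4M>|\nu|$, the terms with $k<q$ obey the same bound. Therefore
$$\Big|\hat g(\nu)-\sum_{k<q}\gamma_k\nu^{-k}\Big|\le2C\sum_M\theta^M\Big(\frac{4M}{|\nu|}\Big)^q\le\Big(\frac{C_1q}{|\nu|}\Big)^q,$$
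with $C_1$ independent of $q$ and $\nu$. The last step uses $\theta^{M/2}M^q\le(2q/(e|\log\theta|))^q$.

If some $\gamma_k$ is nonzero, the first such coefficient gives (a). Otherwise, the choice $q=\lfloor|\nu|/(eC_1)\rfloor$ gives (b). ∎

**Theorem 4.2 (Galerkin Error Estimate).** *Let $w=w_{\alpha,\beta}$, where $\alpha$ and $\beta$ are not both half-integers, and let $A$ satisfy Assumption A. There are $C$, $p$, and $n_0$, depending on $A$ and $w$, such that $\mathbf G_n$ is invertible for $n\ge n_0$ and*
$$\|\mathbf G_n^{-1}\|\le Cn^p,\qquad \|x-x_{g,n}\|\le Cn^p\,\|x-P_nx\| \tag{4.1}$$
*whenever the solution $x$ of (2.1) lies in $L^2_w$.*

*Proof.* We first reduce to a scalar function. Since $K(\infty)$ is compact, there are an integer $m$ and bounded maps $U:\mathbb C^m\to\ell^2(\mathbb N_0;\mathcal H)$ and $V:\ell^2(\mathbb N_0;\mathcal H)\to\mathbb C^m$ such that $I-K(\infty)+UV$ is invertible. For $K$ in a small ball $\mathcal B$ about $K(\infty)$, the inverse $Z=(I-K+UV)^{-1}$ exists and is uniformly bounded. The function
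$$g(K)=\det(I_m-VZU)$$
is analytic, bounded, and Lipschitz on $\mathcal B$. We have $I-K=(I-UVZ)Z^{-1}$. By (3.5) and Cramer's rule, $I-K$ is invertible exactly when $g(K)\ne0$, and then
$$\|(I-K)^{-1}\|\le C/|g(K)|. \tag{4.2}$$

Next let $M$ be large and $|\nu|\ge2M$. Consider the operator given by (3.1) in the columns $|j|\le M$ and by $\mathcal J(\infty)$ in the others. By (2.5) it lies within $O(M^{-2})$ of $\mathcal J(\infty)$, so it belongs to the first admissible family. Its partial sums of orders $M$ and $M-1$ are $K_M(\nu)$ and $K_{M-1}(\nu)$. From (3.4) and the continuity of $K$, we get
$$K_M(\nu)\in\mathcal B,\qquad \|K_M(\nu)-K_{M-1}(\nu)\|\le C\theta^M.$$
Lemma 4.1 therefore applies to $g_M(\nu)=g(K_M(\nu))$.

Suppose that alternative (b) holds. For $y_0$ large, the operators $\mathcal J(\nu)$ with $\operatorname{Im}\nu\ge y_0$ belong to the first admissible family and have $K(\nu)\in\mathcal B$. In this half-plane, (3.4) gives
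$$g(K(\nu))=\hat g(\nu)+O(\theta^{|\nu|/4})=O(e^{-\delta'|\nu|})$$
for some $\delta'>0$. A bounded analytic function on a closed half-plane that decays exponentially along the boundary is identically zero [20, section 5.8]. Then $I-K(\nu)$ is singular throughout the half-plane, contrary to Proposition 3.3.

So alternative (a) holds. For large $n$ and $M=\lfloor n/4\rfloor$, the columns $|j|\le M$ of $\mathcal J^{(n)}$ are given by (3.1) with $\nu=n$. Thus $K_M(\mathcal J^{(n)})=K_M(n)$, which tends to $K(\infty)$. Applying (3.4) to the third family, we find that $K(\mathcal J^{(n)})\in\mathcal B$ and
$$g(K(\mathcal J^{(n)}))=\hat g(n)+O(\theta^{n/4})=\gamma n^{-p}(1+o(1)).$$
Inequality (4.2) and Lemma 3.2 give the first bound in (4.1). The second follows from (2.3). ∎

We can now state the main result for matrix equations.

**Theorem 4.3 (Classification of Weights).** *Let $w=h\,w_{\alpha,\beta}$, with $h$ positive and analytic on $[-1,1]$.*

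(i) *Suppose that $\alpha$ and $\beta$ are not both half-integers. For every analytic matrix $A$ that is nonsingular on $[-1,1]$, the conclusions of Theorem 4.2 hold. In particular, if $x$ is analytic inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho^\ast>1$, then*
$$\|x-x_{g,n}\|=O(\rho^{-n})\qquad\text{for every }1<\rho<\rho^\ast.$$

(ii) *Suppose that both are half-integers. There are an analytic, real symmetric $2\times2$ matrix $A$, nonsingular on $[-1,1]$, and an analytic $b$ for which the Galerkin equations have no solution for any $n\ge\max(2,\sigma+2)$.*

*Proof.* The Galerkin form for $A$ with weight $w$ equals the form for $hA$ with weight $w_{\alpha,\beta}$, and the two $L^2$ norms are equivalent. Theorem 4.2 therefore gives (4.1). The Chebyshev series of $x$ gives $\|x-P_nx\|=O(\rho^{-n})$ for every $\rho<\rho^\ast$, and this absorbs the factor $n^p$. This proves (i).

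For (ii), write $w=h\,q\,(1-s^2)^{-1/2}$, where $q$ is a polynomial of degree $\sigma+1$ with no zeros other than $\pm1$. Put $m=\sigma+3$ and
$$A=\frac1h\begin{bmatrix}U_m&U_{m-1}\\U_{m-1}&U_{m-2}\end{bmatrix},\qquad b=\frac1{(2-s)h}\begin{bmatrix}1\\0\end{bmatrix},\qquad y=\begin{bmatrix}T_{n-1}\\-T_{n-2}\end{bmatrix}.$$
The Chebyshev recurrence gives $\det A=-h^{-2}$ and $hAy=[T_{n+m-1},\,T_{n+m-2}]^T$. If $v$ has degree less than $n$, then $qv$ has degree less than $n+m-2$. Hence $\langle y^TAv\rangle=\langle v^TAy\rangle=0$.

A Galerkin solution would therefore force $\langle y^Tb\rangle=0$. But $(q(s)-q(2))/(2-s)$ is a polynomial of degree less than $n-1$, so
$$\langle y^Tb\rangle=q(2)\int_{-1}^1\frac{T_{n-1}(s)\,ds}{(2-s)\sqrt{1-s^2}}=\frac{\pi q(2)}{\sqrt3}(2-\sqrt3)^{n-1}\ne0.\qquad∎$$

Part (i) also yields a pointwise form of Markov's theorem on Padé approximants. That theorem was extended to complex scalar densities by Magnus [12] and to positive matrix measures by Durán [21].

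**Corollary 4.4.** *Let $w$ and $A$ be as in Theorem 4.3(i). For large $n$ there is a unique monic matrix polynomial $\Psi_n$ of degree $n$ with $\langle s^kA\Psi_n\rangle=0$ for $k<n$. For each fixed $z\notin[-1,1]$, the Padé approximant*
$$F_n(z)=\Big\langle A(s)\frac{\Psi_n(z)-\Psi_n(s)}{z-s}\Big\rangle\Psi_n(z)^{-1}\qquad\text{to}\qquad F(z)=\Big\langle\frac{A(s)}{z-s}\Big\rangle$$
*exists for large $n$, and $\limsup_n\|F(z)-F_n(z)\|^{1/n}\le\rho_z^{-2}$. Here $\rho_z$ is the sum of the semi-axes of the ellipse through $z$ with foci $\pm1$.*

*Proof.* Existence and uniqueness of $\Psi_n$ follow from the invertibility of $\mathbf G_n$. Apply Theorem 4.3(i), column by column, to $(z-s)AX=A$, and let $X_n$ be the Galerkin solution. The polynomial $Y=I-(z-s)X_n$ has degree at most $n$ and satisfies $P_nAY=0$. So $Y=\Psi_n\mathbf C$ for a constant matrix $\mathbf C$, and $Y(z)=I$ shows that $\mathbf C=\Psi_n(z)^{-1}$. With $f=(z-s)^{-1}$,
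$$F(z)-F_n(z)=\langle fAY\rangle=\langle(f-P_nf)\,AY\rangle.$$
Both $f-P_nf$ and $Y=(z-s)(X-X_n)$ have norm $O(\rho^{-n})$ for every $\rho<\rho_z$. ∎

### 4.2. Hermite and Laguerre Weights

For the standard Gaussian weight on $S=\mathbb R$, the recurrence coefficients are given by $d(\nu)=0$ and $c(\nu)=\nu$. For the weight proportional to $s^\alpha e^{-s}$ on $S=[0,\infty)$, with $\alpha>-1$, they are given by $d(\nu)=2\nu+\alpha+1$ and $c(\nu)=\nu(\nu+\alpha)$.

The Jacobi matrices are now unbounded, and we reach a zero of $c$ by an algebraic argument. For $z\notin S$, put $r_n(z)=c(n)p_{n-1}(z)/p_n(z)$. The classical differentiation formulas and differential equations [15, Chapter V] give
$$\begin{aligned}&\text{Hermite:}&&r_n=p_n'/p_n,&&r_n'=zr_n-r_n^2-c(n),\\&\text{Laguerre:}&&r_n=zp_n'/p_n-n,&&zr_n'=(z-2n-\alpha)r_n-r_n^2-c(n).\end{aligned} \tag{4.3}$$
Let $\mathbb K$ be the field of formal Laurent series in $\nu^{-1/2}$, and let $\tau$ be its automorphism $\nu\mapsto\nu+1$.

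**Lemma 4.5.** *For $z\notin S$, the sequence $r_n(z)$ has an asymptotic expansion $\hat r\in\mathbb K$. This series is transcendental over $\mathbb C(\nu)$, and*
$$\tau\hat r=\frac{c(\nu+1)}{z-d(\nu)-\hat r}. \tag{4.4}$$

*Proof.* Perron's formula [15, Theorem 8.22.3] states that, locally uniformly off $[0,\infty)$,
$$L_n^{(\alpha)}(z)\sim\frac{e^{z/2}\,n^{\alpha/2-1/4}}{2\sqrt\pi\,(-z)^{\alpha/2+1/4}}\,e^{2\sqrt{-nz}}\sum_{k\ge0}C_k(z)n^{-k/2},$$
with analytic coefficients and $C_0=1$. Logarithmic differentiation gives the expansion in the Laguerre case, with a nonzero coefficient of $n^{1/2}$.

The Hermite polynomials of degrees $2k$ and $2k+1$ are multiples of $L_k^{(-1/2)}(z^2/2)$ and $zL_k^{(1/2)}(z^2/2)$. This gives one expansion for each parity of $n$. Both begin with $\mp i\,n^{1/2}$ for $\pm\operatorname{Im}z>0$. Equation (4.3) determines all later coefficients from the first, so the two expansions agree.

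Equation (4.4) is the three-term recurrence. If $\hat r$ were algebraic, (4.4) would show that $\tau$ maps the finite extension $\mathbb C(\nu,\hat r)$ onto itself. Its finite set of branch points in $\mathbb C$ would be invariant under translation by $1$, and hence empty. Then $\hat r$ would be rational, which its $\nu^{1/2}$ term forbids. ∎

**Lemma 4.6.** *Let $\hat r_1,\dots,\hat r_L$ be the expansions at points $z_1,\dots,z_L\notin S$. Let $\nu_0$ be the smallest zero of $c$. If a polynomial $\Delta$ satisfies $\Delta(\nu_0,0,\dots,0)\ne0$, then $\Delta(\nu,\hat r_1,\dots,\hat r_L)\ne0$ in $\mathbb K$.*

*Proof.* The case $L=0$ is trivial. Otherwise let $t$ be a transcendence basis of $\mathbb F=\mathbb C(\nu,\hat r_1,\dots,\hat r_L)$ over $\mathbb C(\nu)$. Each $\hat r_l$ is a root $y$ of an irreducible polynomial $H_l\in\mathbb C[\nu,t,y]$.

By Lemma 4.5, $H_l$ involves $t$. Its coefficients as a polynomial in $t$ are therefore coprime in $\mathbb C[\nu,y]$, so they have finitely many common zeros. Thus, for all but finitely many $\lambda\in\mathbb C$, the following hold for every $l$:

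- the leading coefficient of $H_l$ in $y$ remains a nonzero polynomial in $t$ at $\nu=\lambda$;
- $H_l(\lambda,t,y_0)$ is a nonzero polynomial in $t$ for every $y_0\in\mathbb C$.

Choose such a $\lambda$ of the form $\nu_0-k$, with $k$ a positive integer. The substitution $\nu\mapsto\lambda$ on $\mathbb C(t)[\nu]$ extends to a homomorphism $\varphi$ from a valuation ring of $\mathbb F$ into the algebraic closure of $\mathbb C(t)$ [22, Chapter VII, section 3]. The first property shows that $\varphi(\hat r_l)$ is defined, and the second shows that it is not in $\mathbb C$.

We have $c(\lambda+j)\ne0$ for $j<k$. By (4.4) and induction, $\varphi(\tau^j\hat r_l)$ is defined and is not in $\mathbb C$ for $0\le j<k$. At the next step the denominator in (4.4) has nonzero image, while the numerator has image $c(\nu_0)=0$. So $\varphi(\tau^k\hat r_l)=0$ for every $l$, and
$$\varphi\big(\tau^k\Delta(\nu,\hat r_1,\dots,\hat r_L)\big)=\Delta(\nu_0,0,\dots,0)\ne0.\qquad∎$$

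**Theorem 4.7.** *Let $w$ be a Hermite or Laguerre weight, and let $A$ be a matrix polynomial that is nonsingular on $S$. Then the conclusions of Theorem 4.2 hold.*

*Proof.* Let $A$ have degree $m$, and let $n$ be large. The pseudospectral matrix $A(\mathbf J_n)$ is unitarily similar to the direct sum of the values of $A$ at the Gauss points. These points lie in $S$ and are $O(n)$. Hence its inverse $B(\mathbf J_n)$, where $B=A^{-1}$, grows at most like a power of $n$.

Put $Q_n=I-P_n$, and insert $P_n+Q_n$ between the factors of $P_n\mathbf J_\infty^kP_n$. Every term other than $\mathbf J_n^k$ is a product of powers of $\mathbf J_n$ and at least one factor
$$P_n\mathbf J_\infty Q_n(Q_n\mathbf J_\infty Q_n)^lQ_n\mathbf J_\infty P_n=c(n)\,\big((Q_n\mathbf J_\infty Q_n)^l\big)_{nn}\,\mathbf e\mathbf e^T.$$
The diagonal entry here and the numbers $\mathbf e^T\mathbf J_n^l\mathbf e$ are polynomials in $n$, since a closed path crosses each edge an even number of times. It follows that
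$$\mathbf G_n=A(\mathbf J_n)+c(n)\,\mathbf W\mathbf C(n)\mathbf W^T,\qquad \mathbf W=[\mathbf e,\mathbf J_n\mathbf e,\dots,\mathbf J_n^m\mathbf e]\otimes I_N,$$
where $\mathbf C(n)$ is a matrix polynomial in $n$ of fixed size. Set
$$\mathbf Z_n=c(n)\mathbf W^TB(\mathbf J_n)\mathbf W,\qquad D_n=\det\big(I+\mathbf C(n)\mathbf Z_n\big).$$

Let $z_1,\dots,z_L$ be the zeros of $\det A$. By partial fractions and (2.2), each entry of $\mathbf Z_n$ is a fixed linear combination of the numbers $c(n)\mathbf e^T\mathbf J_n^l\mathbf e$ and of the values and derivatives of $r_n$ at these zeros. Equation (4.3) eliminates the derivatives. Each entry then becomes a polynomial in $n,r_n(z_1),\dots,r_n(z_L)$ that lies in the ideal generated by $c(n)$ and the last $L$ variables. Therefore
$$D_n=\Delta\big(n,r_n(z_1),\dots,r_n(z_L)\big)$$
for a polynomial $\Delta$ with $\Delta(\nu_0,0,\dots,0)=1$.

By Lemmas 4.5 and 4.6, $D_n$ has a nonzero asymptotic expansion. So $|D_n|\ge\delta n^{-q}$ for some $q$ and all large $n$. The Woodbury formula
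$$\mathbf G_n^{-1}=B(\mathbf J_n)-c(n)B(\mathbf J_n)\mathbf W\big(I+\mathbf C(n)\mathbf Z_n\big)^{-1}\mathbf C(n)\mathbf W^TB(\mathbf J_n)$$
and Cramer's rule bound $\|\mathbf G_n^{-1}\|$ by a power of $n$. Finally, $\|P_nA\|\le Cn^m$, so (2.3) gives the error bound after an increase in $p$. ∎

## 5. Two Parameters

Take the uniform weight on $[-1,1]^2$. In this section $x_{g,n}$ is the Galerkin approximation in the span of $\pi_i(s_1)\pi_j(s_2)$, $i+j\le n$. Define
$$A^\circ(s)=\begin{bmatrix}1-20s_1s_2&-20s_1\\s_2&1\end{bmatrix},\qquad b(s)=\begin{bmatrix}\sum_{i\ge0}2^{-i}\pi_i(s_1)\\0\end{bmatrix}.$$
Then $\det A^\circ=1$, and $b$ is analytic near the square.

**Theorem 5.1.** *Fix $m\ge2$. There are $\delta>0$ and a neighborhood of $A^\circ$ among the $2\times2$ matrix polynomials of degree at most $m$ with the following property. Every $A$ in the neighborhood is nonsingular on the square, its Galerkin matrices are nonsingular for all $n\ge1$, and for the right hand side above,*
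$$\|x_{g,n}\|\ge\delta\,2^n.$$

*Proof.* Let $P$ project onto the trial space, and put $\mathbf X_k=Ps_kP$ and $\mathbf S=Ps_1(I-P)s_2P$. The Galerkin matrix of $A^\circ$ factors as
$$\mathbf L\mathbf D\mathbf U=\begin{bmatrix}I&-20\mathbf X_1\\0&I\end{bmatrix}\begin{bmatrix}I-20\mathbf S&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\\mathbf X_2&I\end{bmatrix}.$$
If $i+j=n$ and $i\ge1$, then $\mathbf S$ sends the basis vector $(i,j)$ to $\kappa_i$ times the basis vector $(i-1,j+1)$, where $\kappa_i=\sqrt{c_ic_{j+1}}$. It annihilates all other basis vectors. Since $c_k=k^2/(4k^2-1)$, we have $\frac14\le\kappa_i\le\frac13$.

Let the coefficients of $A-A^\circ$ be at most $\varepsilon$ in modulus. For small $\varepsilon$, $A$ is nonsingular on the square. Its Galerkin matrix is $\mathbf L(\mathbf D+\mathbf E)\mathbf U$, where $\mathbf E$ has entries $O(\varepsilon)$ and couples only indices at distance at most $m+2$. All bounds below are uniform in $n$.

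In the maximum norm with weight $8^i$ at $(i,j)$, we have $\|\mathbf D+\mathbf E-I\|\le\frac56+O(\varepsilon)$. This proves nonsingularity for small $\varepsilon$.

Let $\mathbf b$ be the coefficient vector of $Pb$, and let $\mathbf v$ be $\mathbf U$ times the coefficient vector of $x_{g,n}$. Then $(\mathbf D+\mathbf E)\mathbf v=\mathbf L^{-1}\mathbf b=\mathbf b$. Call the first-component indices with $i+j=n$ the *chain*. It runs from $a=(n,0)$ to $\omega=(0,n)$.

We seek a row vector $\mathbf y$ with $y_a=1$ such that $\mathbf y(\mathbf D+\mathbf E)$ vanishes except at $\omega$. The conditions are
$$\begin{aligned}y_{(i-1,j+1)}&=\frac{y_{(i,j)}+(\mathbf y\mathbf E)_{(i,j)}}{20\kappa_i}&&\text{on the chain, for } i\ge1,\\ y_k&=-(\mathbf y\mathbf E)_k&&\text{for each index $k$ off the chain.}\end{aligned} \tag{5.1}$$
In the maximum norm with weight $4^{n-i}$, the right sides define a linear map of norm at most $\frac45+O(\varepsilon)$. For small $\varepsilon$, the contraction principle gives a solution with $|y_{(i,j)}|\le4^{i-n}$ in both components.

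For $i<n$ the index $(i,0)$ is off the chain, so (5.1) improves this bound to $C\varepsilon4^{i-n}$. Consequently,
$$|\mathbf y\mathbf b|\ge2^{-n}-C\varepsilon\sum_{i<n}4^{i-n}2^{-i}\ge(1-C\varepsilon)2^{-n}.$$
On the other hand,
$$|\mathbf y\mathbf b|=\big|\big(\mathbf y(\mathbf D+\mathbf E)\big)_\omega\big|\,|v_\omega|\le C4^{-n}|v_\omega|.$$
So $|v_\omega|\ge\delta2^n$. Since $\mathbf U$ leaves the first component unchanged, $v_\omega$ is a Fourier coefficient of $x_{g,n}$. ∎

## 6. Examples

We return to one parameter and give three examples, none of which relies on numerical computation.

### 6.1. A $2\times2$ Equation with Two Weights

Consider
$$\begin{bmatrix}16s^2+4s-5&4s\\4s&1\end{bmatrix}x(s)=\begin{bmatrix}1\\0\end{bmatrix},\qquad x(s)=\frac1{4s-5}\begin{bmatrix}1\\-4s\end{bmatrix}.$$
The solution has a simple pole at $5/4$. Its best approximations have error $O(2^{-n})$ for every weight, and so do its pseudospectral approximations [1, section 5].

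Let $\mathbf u$ contain the Galerkin coefficients of the first component. Since $P_ns^2P_n=\mathbf J_n^2+c_n\mathbf e\mathbf e^T$, eliminating the second component gives
$$\big(16c_n\mathbf e\mathbf e^T-(5I-4\mathbf J_n)\big)\mathbf u=\mathbf e_0.$$
By (2.2), the last coefficient is
$$u_{n-1}=\frac{\sqrt{c_1\cdots c_{n-1}}}{4\big(4c_np_{n-1}(5/4)-p_n(5/4)\big)},$$
and the system is nonsingular whenever this denominator is nonzero.

For the Chebyshev weight $w_{-1/2,-1/2}$, we have $c_1=\frac12$, $c_k=\frac14$ for $k\ge2$, and $p_k(5/4)=1+4^{-k}$ for $k\ge1$. Hence
$$u_{n-1}=\frac{\sqrt2}6\,2^n,\qquad n\ge2.$$
The Galerkin approximations exist and diverge geometrically.

For the Legendre weight, the ratio $t_n=p_n(5/4)/p_{n-1}(5/4)$ tends to $1$ and satisfies $t_{n+1}=\frac54-c_n/t_n$. Since $c_n=\frac14+\frac1{16n^2}+O(n^{-4})$, we find $t_n=1-(1+o(1))/(12n^2)$ and $4c_n-t_n\sim1/(3n^2)$. So $u_{n-1}$ has exact order $n^22^{-n}$. The method converges by Theorem 4.3, but its error exceeds the best error by a factor of at least $\delta n^2$.

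### 6.2. Arbitrarily Large Exponents

Take the Legendre weight and
$$A_1=\begin{bmatrix}4s^2-1&2s\\2s&1\end{bmatrix},\qquad E=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
The same elimination gives the matrix $4c_n\mathbf e\mathbf e^T-I$. The inverse of the Galerkin matrix of $A_1$ therefore sends $(\mathbf e,0)$ to a vector with first component $(4n^2-1)\mathbf e$.

Let $A$ be block bidiagonal, with $k$ copies of $A_1$ on the diagonal and $E$ on the superdiagonal. Then $\det A=\pm1$, and back substitution gives $\|\mathbf G_n^{-1}\|\ge(4n^2-1)^k$. No single exponent in (4.1) serves all quadratic matrices.

### 6.3. A Parameterized Helmholtz Equation

Consider $-\Delta u-k(t,s)^2u=f(t)$ on a bounded domain, with homogeneous Dirichlet conditions and $f\in H^{-1}$. Suppose that $s\mapsto k(\cdot,s)\in L^\infty$ is analytic on $[-1,1]$ and that the problem is uniquely solvable for each $s$ there.

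On $H_0^1$ the operator is $A(s)=I-(-\Delta)^{-1}k(\cdot,s)^2$, which satisfies Assumption A. By Theorem 4.2, the Legendre Galerkin approximation in $s$, without spatial discretization, exists for large $n$ and converges geometrically. The variation of $k$ need not be small.

The compactness in Assumption A cannot be dropped. With the Legendre coefficients $c_j\in(\frac14,\frac13]$, the operator
$$A(s)=\bigoplus_{j\ge1}\begin{bmatrix}s^2-c_j&s\\s&1\end{bmatrix}$$
is quadratic in $s$ and boundedly invertible. Its $n$th summand makes $\mathbf G_n$ singular for every $n$.

## 7. Summary and Conclusions

We have determined the weights of Jacobi type for which nonsingularity alone makes the spectral Galerkin method converge on analytic one-parameter matrix equations. They are those whose exponents are not both half-integers. For these weights, truncating after the evaluation of $A$ costs at most a power of $n$ once $n$ is large. The same bound holds for Hermite and Laguerre weights when $A$ is a polynomial. The constants and the threshold $n_0$ depend on the problem, and our proofs do not estimate them.

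For Chebyshev weights, and for total degree Legendre spaces in two parameters, the Galerkin method can diverge geometrically on well-posed analytic problems. In two parameters the divergence survives small polynomial perturbations of the matrix. In these settings a convergence guarantee requires either more structure, such as coercivity, or a different method, such as least squares.

## References

[1] P. G. Constantine, D. F. Gleich, and G. Iaccarino, *Spectral methods for parameterized matrix equations*, arXiv:0904.2040, 2009.

[2] P. G. Constantine, D. F. Gleich, and G. Iaccarino, *Factorizing the stochastic Galerkin system*, arXiv:1006.3053, 2010.

[3] D. Xiu and G. E. Karniadakis, *The Wiener–Askey polynomial chaos for stochastic differential equations*, SIAM J. Sci. Comput., 24 (2002), pp. 619–644.

[4] I. Babuška, R. Tempone, and G. E. Zouraris, *Galerkin finite element approximations of stochastic elliptic partial differential equations*, SIAM J. Numer. Anal., 42 (2004), pp. 800–825.

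[5] R. Pulch and O. Sète, *The Helmholtz equation with uncertainties in the wavenumber*, arXiv:2209.14740, 2022.

[6] B. Sonday, R. Berry, H. Najm, and B. Debusschere, *Eigenvalues of the Jacobian of a Galerkin-projected uncertain ODE system*, SIAM J. Sci. Comput., 33 (2011), pp. 1212–1233.

[7] R. Pulch and F. Augustin, *Stability preservation in stochastic Galerkin projections of dynamical systems*, arXiv:1708.00958, 2017.

[8] K. Lee, K. Carlberg, and H. C. Elman, *Stochastic least-squares Petrov–Galerkin method for parameterized linear systems*, arXiv:1701.01492, 2017.

[9] A. Mugler and H.-J. Starkloff, *On the convergence of the stochastic Galerkin method for random elliptic partial differential equations*, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 1237–1263.

[10] I. Gohberg and I. A. Feldman, *Convolution Equations and Projection Methods for Their Solution*, AMS, 1974.

[11] H. Widom, *Asymptotic behavior of block Toeplitz matrices and determinants. II*, Adv. Math., 21 (1976), pp. 1–29.

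[12] A. P. Magnus, *Toeplitz matrix techniques and convergence of complex weight Padé approximants*, J. Comput. Appl. Math., 19 (1987), pp. 23–38.

[13] A. Deaño, A. B. J. Kuijlaars, and P. Román, *Asymptotics of matrix valued orthogonal polynomials on $[-1,1]$*, Adv. Math., 423 (2023), 109043.

[14] A. B. J. Kuijlaars and M. Piorkowski, *Wiener–Hopf factorizations and matrix-valued orthogonal polynomials*, arXiv:2402.07706, 2024.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

[16] F. A. Grünbaum and L. Haine, *Associated polynomials, spectral matrices and the bispectral problem*, Methods Appl. Anal., 6 (1999), pp. 209–224.

[17] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[18] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*, rev. ed., Academic Press, 1980.

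[19] G. H. Hardy, *Divergent Series*, Oxford University Press, 1949.

[20] E. C. Titchmarsh, *The Theory of Functions*, 2nd ed., Oxford University Press, 1939.

[21] A. J. Durán, *Markov's theorem for orthogonal matrix polynomials*, Canad. J. Math., 48 (1996), pp. 1180–1195.

[22] S. Lang, *Algebra*, rev. 3rd ed., Springer, 2002.
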